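# The Arithmetic of MDP Types: Uncomputable Error Exponents for Plug-in Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of types expresses rare-event exponents for a finite Markov decision process (MDP) as infima of a conditional Kullback–Leibler divergence over balanced pair measures. An observed trajectory misses balance by one unit of flow, which a short return path repairs. We ask whether this unit matters for the probability that planning in the empirical model incurs more than a fixed regret. If the return path is appended to the data, strict failures have the balanced exponent, and it is computable. For the unmodified estimator, we consider exponents given by a finite-sample upper bound and a matching subsequential lower bound. Among ergodic MDPs with rational data, the positive exponents that occur are exactly the positive reals that can be computably approximated from above. Consequently, no algorithm approximates the exponent, even when only the rewards and the regret tolerance vary. The construction works under every tie-breaking rule, and also when every state–action pair is required to have been visited.

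## 1 Introduction

The simplest way to solve an MDP with unknown dynamics is plug-in planning. One records a trajectory $\{(X_i,a_i)\}_{i\le n}$ under a fixed logging policy and forms the empirical kernel
$$\hat M^{(l)}_{s,t}=N^{(l)}_{s,t}\big/N^{(l)}_s$$
from the transition and visit counts. One then returns a policy that is optimal for $\hat M$. The probability that its regret exceeds a fixed tolerance decays exponentially in $n$. This paper is about the exponent.

Banerjee et al. [2026] study such exponents by the method of types. They close the trajectory with a short return path, minimise an entropy cost over balanced pair measures, and pass to kernels through a normalisation map. The return path moves the empirical measure by only $O(1/n)$. Even so, it can change an exponent.

**Example 1.1.** Take one action and two states, with both rows of the kernel equal to $\mu=(0.9,0.1)$. Let $\mathcal B$ be the set of stochastic matrices with $K_{21}<K_{12}$. A balanced measure whose kernel lies in $\mathcal B$ gives state 1 mass below $1/2$. By convexity, its entropy cost is at least $\mathrm{KL}((\frac12,\frac12)\|\mu)=\log(5/3)$. Yet the path $1,\dots,1,2,2$ has its empirical kernel in $\mathcal B$, and its probability is of order $e^{-n\log(10/9)}$.

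The kernel-level bound in Banerjee et al. [2026, Proposition A.1] therefore does not hold for all events when the path is left open. One might expect to repair it by adding a boundary term to the variational problem. We show that no computable repair gives the exact exponent. Our contributions are as follows.

1. **Where the balanced formula is exact.** For strict planning failures, it is exact if the return path is appended to the data. It is also exact for the open path when it does not exceed the cost of avoiding a state–action pair (Theorem 4.1).
2. **Which exponents occur.** For the open path, the positive exponents are exactly the positive upper semicomputable reals (Theorem 4.2). This is the main result. The normalised log-probability can also fail to converge along every arithmetic progression (Proposition 4.3).
3. **Undecidability.** On one fixed MDP, approximating the exponent from the rewards and tolerance is as hard as the halting problem (Corollary 5.1).

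Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results and sketches the main proof, and Section 5 gives consequences. Complete proofs are in the appendices.

## 2 Background and Related Literature

Type counting for Markov chains is classical [Davisson et al., 1981, Natarajan, 1985, Csiszár, 1998]. Vidyasagar [2014] gives an elementary account, and Daures [2025] proves large deviation principles for reducible chains. Banerjee et al. [2026] treat the state–action process with structural zeros. Our Theorem 4.1 combines their return path with standard arguments.

Exponents for wrong decisions have been studied in ordinal optimisation [Glynn and Juneja, 2004] and in robust optimisation with Markovian data [Li et al., 2021]. Related quantities govern policy identification and policy testing [Al Marjani and Proutiere, 2021, Ariu et al., 2026]. In finite models these works arrive at finite-dimensional optimisation problems, where the recognised difficulty is non-convexity.

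Undecidability is known for planning under partial observation [Madani et al., 2003] and for capacities of channels with memory [Elkouss and Pérez-García, 2018]. We know of no earlier result of this kind for the error exponent of a fully observed tabular model.

We borrow three ideas. The form of our characterisation follows Hochman and Meyerovitch [2010], who identified the entropies of multidimensional shifts of finite type. Representing a polynomial by one path per monomial comes from parametric Markov chains [Chonev, 2019, Junges et al., 2021]. Encoding Diophantine unknowns by repetition counts is familiar for probabilistic automata [Bell, 2019]. Those models allow a parameter to be reused, whereas a tabular estimator fits each row separately. Here both the integrality and the reuse of an unknown must be forced by conservation of flow along the sample path.

**Open question.** *Which numbers arise as error exponents of plug-in planning from one trajectory, and can the exponent be computed from the MDP?*

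## 3 Problem Statement

**Notations.** The state space $\chi$ is finite, each state $s$ has a finite action set $\mathbb I(s)$, and $\widetilde\chi$ is the set of state–action pairs. Constants $C$ may depend on the instance but not on $n$.

**Definition 3.1.** An *environment* consists of a kernel $M$, a logging policy $\pi(l\mid s)>0$, an initial state $X_0$, a discount $\alpha\in(0,1)$ and a probability vector $\ell$ on $\chi$. The pair process $Z_i=(X_i,a_i)$, with transition matrix $M_{pair}$, must be irreducible and aperiodic. A *task* consists of known rewards $g(s,l)$ and a tolerance $\varepsilon>0$. An *instance* is an environment together with a task. All data are rational.

For a probability measure $\nu$ on $\widetilde\chi^2$ with first marginal $\bar\nu$, put
$$I(\nu)=\sum_{z,z'}\nu_{z,z'}\log\frac{\nu_{z,z'}}{\bar\nu_z\,M_{pair}(z,z')},\qquad \Phi(\nu)^{(l)}_{s,t}=\sum_{l'}\frac{\nu_{(s,l),(t,l')}}{\bar\nu_{(s,l)}}.$$
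The measure is *balanced* if its two marginals agree. The type of the trajectory is $L_n=\frac1n\sum_{i<n}\delta_{(Z_i,Z_{i+1})}$, and $\hat M_n=\Phi(L_n)$. As in Banerjee et al. [2026], $0/0=0$, so an unvisited pair has a zero row.

For a substochastic kernel $K$, let
$$Q_K(s,l)=g(s,l)+\alpha\sum_tK^{(l)}_{s,t}V_K(t),\qquad V_K(s)=\max_lQ_K(s,l).$$
A deterministic stationary policy $\sigma$ is *$K$-optimal* if it maximises $Q_K(s,\cdot)$ at every state. It is *bad* if $\ell^\top(V_M-V_M^\sigma)>\varepsilon$, where $V^\sigma_M$ is its true value. Define
$$\mathcal F_n^+=\{\text{some }\hat M_n\text{-optimal policy is bad}\},$$
$$\mathcal F_n^-=\{\text{every pair is visited and every }\hat M_n\text{-optimal policy is bad}\}.$$
Under any tie-breaking rule, the planner's failure event lies between these two. We call $\mathcal F_n^-$ *strict failure*.

We have $\mathcal F^-_n=\{\hat M_n\in\mathcal W\}$, where $\mathcal W$ is the set of stochastic kernels whose optimal policies are all bad. This set is semialgebraic. It is open because $Q_K$ is continuous in $K$. Define
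$$E_{bal}=\inf\{I(\nu):\nu\text{ balanced},\ \bar\nu>0,\ \Phi(\nu)\in\mathcal W\},$$
$$E_{cov}=\inf\{I(\nu):\nu\text{ balanced},\ \bar\nu_z=0\text{ for some }z\}.$$

**Definition 3.2.** A number $E\ge0$ is the *type exponent* of a sequence of events with probabilities $p_n$ if $p_n\le(n+1)^Ce^{-nE}$ for some $C$ and all $n\ge1$, and $\frac1n\log p_n\to-E$ along a subsequence.

This is the form of guarantee sought by Banerjee et al. [2026].

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. It need not be computable. An example is $2-\sum_j4^{-j}$, summed over the indices $j\ge1$ of halting Turing machines.

### 3.1 Goals

We seek conditions under which $E_{bal}$ is the exponent of failure, and a description of all type exponents that occur without them.

## 4 Theoretical Results

Let $\tilde M_n$ be the kernel estimated after appending a shortest possible path from $Z_n$ to $Z_0$, chosen by any fixed rule.

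**Theorem 4.1 (Exactness of the balanced formula).** *Suppose $E_{bal}<\infty$.*

1. *$E_{bal}$ can be computed from the instance to any accuracy. It is the type exponent of $\{\tilde M_n\in\mathcal W\}$, with convergence along all $n$.*
2. *Every limit point of $-\frac1n\log\mathbb P(\mathcal F_n^-)$ lies in $[\min(E_{bal},E_{cov}),\,E_{bal}]$. In particular, the limit is $E_{bal}$ whenever $E_{bal}\le E_{cov}$.*

The proof is in Appendix A. Our main theorem describes what can happen above $E_{cov}$.

**Theorem 4.2 (Characterisation of exponents).** *Fix rationals $0<E_0<E_1$. There is one environment with the following property. For every upper semicomputable $E\in[E_0,E_1]$ there is a task, computable from a program for $E$, such that*
$$\mathbb P(\mathcal F_n^+)\le(n+1)^Ce^{-nE}\quad(n\ge1),\qquad\lim_{n\to\infty}\frac1n\log\mathbb P(\mathcal F_n^-)=-E,\qquad E_{bal}>E_1.$$
*Conversely, in every instance, a type exponent of $\mathcal F_n^+$ or of $\mathcal F_n^-$ is upper semicomputable.*

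*Proof Sketch:* The details are in Appendices B and C.

*Step 1.* The regret exceeds $\varepsilon$ only if the planner chooses wrongly at every one of several decision states. Failure is thus a conjunction of comparisons between learned $Q$-values.

*Step 2.* One comparison has two effects. It makes a failing trajectory very unlikely to leave a certain trap. If the trap is never left, it also bounds the number of visits to a hub. By pigeonhole, designated edges are then used exactly once each.

*Step 3.* These edges cross a family of rings. Conservation of flow forces every estimated exit probability on ring $i$ to equal the same number $1/x_i$, with $x_i$ an integer. Further comparisons say that $x$ solves a prescribed Diophantine equation.

*Step 4.* The solution limits the fraction of time that the trajectory may spend in a state where staying is cheap. By Matiyasevich's theorem, the permitted fractions can be prescribed by any enumeration algorithm. Their supremum determines $E$. □

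Banerjee et al. [2026, Proposition 4.3] identify periodicity as an obstruction to lower bounds valid for all $n$. Planning has an arithmetic obstruction that aperiodicity does not remove.

**Proposition 4.3.** *There are an instance and constants $E'<E''$ such that every infinite arithmetic progression contains infinitely many $n$ with $\mathbb P(\mathcal F_n^-)\ge e^{-nE'}$, and infinitely many $n$ with $\mathbb P(\mathcal F_n^+)\le e^{-nE''}$.*

## 5 Applications

### 5.1 Computing Error Exponents

**Corollary 5.1.** *For every rational $\kappa>1$ there is an environment in which no algorithm distinguishes tasks with type exponent $1$ from tasks with type exponent $\kappa$.*

*Proof.* Apply Theorem 4.2 with $[E_0,E_1]=[1,\kappa]$. Given a Turing machine, let $q_j=1$ if it halts within $j$ steps and $q_j=\kappa$ otherwise. The task for $E=\inf_jq_j$ is computable from the machine, and $E=1$ exactly when the machine halts. □

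### 5.2 Sample Complexity at High Confidence

Let $n^*(\rho)$ be the least sample size from which the planner's failure probability stays below $\rho$. For the tasks of Theorem 4.2,
$$n^*(\rho)\sim E^{-1}\log(1/\rho)\qquad(\rho\to0).$$
The leading constant in the instance-dependent sample complexity of plug-in planning can therefore be an uncomputable number. No algorithm approximates it within a fixed factor.

## 6 Conclusion

Whether a trajectory is closed before its kernel is estimated determines what kind of number the error exponent can be. For strict failures, closed paths give a computable variational formula. Open paths realise every positive upper semicomputable real, and the ratio of the two exponents can be arbitrarily large.

**Limitations and Future Outlook.** Our instances use structural zeros, state-dependent action sets, a discount near one and finely tuned signed rewards. The regret on failure is a fixed constant, but some wrong actions win in the learned model by margins that vanish with $n$. We make no claim about generic rewards or strictly positive kernels. We also leave open whether a type exponent always exists, and whether exponents for evaluating a single policy are computable.

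## References

A. Al Marjani and A. Proutiere. Adaptive sampling for best policy identification in Markov decision processes. *ICML*, 2021.

K. Ariu, P.-A. Wang, A. Proutiere, and K. Abe. Policy testing in Markov decision processes. *AISTATS*, 2026. arXiv:2505.15342.

I. Banerjee, S. Chakrabarty, R. Bhattacharya, and R. J. Samanta. The type theory of MDPs: Rare events and uncertainty quantification. *NeurIPS*, 2026.

P. C. Bell. Polynomially ambiguous probabilistic automata on restricted languages. *ICALP*, 2019.

V. Chonev. Reachability in augmented interval Markov chains. *Reachability Problems*, 2019.

I. Csiszár. The method of types. *IEEE Trans. Inform. Theory*, 44(6), 1998.

L. Daures. Large deviations for general Markov chains on discrete state spaces. arXiv:2507.11166, 2025.

L. Davisson, G. Longo, and A. Sgarro. The error exponent for the noiseless encoding of finite ergodic Markov sources. *IEEE Trans. Inform. Theory*, 27(4), 1981.

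D. Elkouss and D. Pérez-García. Memory effects can make the transmission capability of a communication channel uncomputable. *Nature Communications*, 9, 2018.

P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 2004.

M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics*, 171(3), 2010.

S. Junges, J.-P. Katoen, G. A. Pérez, and T. Winkler. The complexity of reachability in parametric Markov decision processes. *J. Comput. System Sci.*, 119, 2021.

M. Li, T. Sutter, and D. Kuhn. Distributionally robust optimization with Markovian data. *ICML*, 2021.

O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

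S. Natarajan. Large deviations, hypotheses testing, and source coding for finite Markov chains. *IEEE Trans. Inform. Theory*, 31(3), 1985.

M. Vidyasagar. An elementary derivation of the large deviation rate function for finite state Markov chains. *Asian Journal of Control*, 16(1), 2014.

## A Proof of Theorem 4.1

Let $\Delta$ be the simplex of probability measures supported on the positive entries of $M_{pair}$. The function $I$ is infinite off $\Delta$. On $\Delta$ it is continuous, with a computable modulus of continuity.

The probability of a path of type $L$ is $e^{-nI(L)}$ times its probability under the row normalisation of $L$, with the same initial law. Hence
$$\mathbb P(L_n=L)\le e^{-nI(L)}.\tag{A.1}$$
There are at most $(n+1)^{|\widetilde\chi|^2}$ types.

**Lemma A.1.** *Let $\mathcal G_n$ be the event that $\hat M_n,\tilde M_n\in\mathcal W$ and every possible transition occurs by time $n$. Then $\liminf\frac1n\log\mathbb P(\mathcal G_n)\ge-E_{bal}$.*

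*Proof.* Take $\nu\in\Delta$ feasible for $E_{bal}$. Mixing in a small multiple of the true stationary pair measure preserves feasibility, since $\mathcal W$ is open, and changes $I$ arbitrarily little. So assume that $\nu$ charges every possible transition.

Under the chain with kernel $\nu_{z,z'}/\bar\nu_z$, both the open and the closed types converge to $\nu$ almost surely. Thus $\mathcal G_n$ has probability tending to one under that chain, and its log-likelihood ratio to the true chain is $nI(\nu)+o(n)$ almost surely. Changing measure gives $\mathbb P(\mathcal G_n)\ge e^{-nI(\nu)-o(n)}$. □

**Part 1.** The feasible set of $E_{bal}$ is semialgebraic over $\mathbb Q$. Tarski's decision procedure determines which cells of a fine rational grid on $\Delta$ meet it. This computes $E_{bal}$ to any accuracy.

Closing a path of length $n$ is injective. It adds at most $|\widetilde\chi|$ steps and multiplies the probability by at least a positive constant. The closed type is balanced, so on $\{\tilde M_n\in\mathcal W\}$ it is feasible for $E_{bal}$. Summing (A.1) over lengths and types gives $\mathbb P(\tilde M_n\in\mathcal W)\le(n+1)^Ce^{-nE_{bal}}$. Lemma A.1 gives the matching bound.

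**Part 2.** By Lemma A.1, every limit point is at most $E_{bal}$. Suppose one is below $\min(E_{bal},E_{cov})$. By (A.1) and compactness, along a subsequence there are types $L^{(n)}\to\nu$ with $\Phi(L^{(n)})\in\mathcal W$ and $I(\nu)<\min(E_{bal},E_{cov})$. The limit $\nu$ is balanced.

The support of a balanced measure is a disjoint union of strongly connected components. The cost $I(\nu)$ is a weighted average of the costs of its normalised restrictions to them. Since $I(\nu)<E_{cov}$, one component contains every pair, so the row normalisation of $\nu$ is irreducible.

The row normalisation of $L^{(n)}$ is therefore eventually irreducible, and its stationary pair measure $\nu^{(n)}$ converges to $\nu$. As $\Phi(\nu^{(n)})=\Phi(L^{(n)})\in\mathcal W$, we obtain $I(\nu)=\lim I(\nu^{(n)})\ge E_{bal}$, a contradiction. □

## B From Diophantine Equations to MDPs

**Proposition B.1.** *Let $0<\beta<\gamma<1$ be rational. Let $F$ be an integer polynomial in at least three variables, and let $\mathcal S$ be its set of integer zeros with all coordinates at least $2$. One can compute an instance and a rational $H>1$ with the following properties. Write*
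$$|x|=\sum_ix_i,\qquad t_a(x)=Hx_1x_3,\qquad t_b(x)=Hx_2x_3,\qquad T_n=\sup_{x\in\mathcal S}\min\{t_a(x),\,n-t_b(x)\}.$$

1. *For all $n\ge1$, $\ \mathbb P(\mathcal F_n^+)\le(n+1)^C\big[(\beta\gamma)^{n/2}+\beta^n(\gamma/\beta)^{T_n}\big]$.*
2. *If $x\in\mathcal S$ and $n\ge t_a(x)+t_b(x)+C|x|$, then $\mathbb P(\mathcal F_n^-)\ge\beta^n(\gamma/\beta)^{t_a(x)}e^{-C|x|}$, with $C$ independent of $x$.*
3. *$E_{bal}\ge-\frac12\log(\beta\gamma)$.*

*The environment depends only on $\beta$, $\gamma$, the number of variables and a bound on the degree of $F$.*

### B.1 The instance

If $\deg F\le D$, take $D$ copies of each variable and write each power as a product of distinct copies. The originals keep their indices. The equation, the equalities between copies and the conditions $x_i\ge2$ become a system
$$F_q(x_1,\dots,x_k)\le0,\qquad q=1,\dots,r.$$
Each $F_q$ has integer coefficients and degree at most one in each variable. We identify $\mathcal S$ with the integer solutions of this system, which multiplies $|x|$ by $D$. Put
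$$m=2+(r+2)(2^k+1),\qquad H=m+\tfrac32,\qquad\alpha=1-1/H.$$
The rational parameters $\eta,\delta\in(0,1)$ and $\Lambda>0$ are fixed in Section B.2.

**Actions.** Each action is *ordinary* or a *service* action. A *decision state* has two ordinary actions, called *right* and *wrong*. Every other state has one. Service actions are deterministic and carry a large penalty. Ordinary rewards are zero unless stated otherwise. A *rest* is a state whose ordinary action is a self-loop with reward zero.

**Tracks and rings.** For $1\le j\le m$, track $j$ has a set $A_j\subseteq\{1,\dots,k\}$, a weight $w_j$ and ordinary moves
$$u_{0,j}\to c_{1,j}\to u_{1,j}\to\cdots\to c_{k,j}\to u_{k,j}\to\mathsf e.$$
The ordinary reward at $u_{k,j}$ is $\alpha^{-2k}w_j$. The common endpoint $\mathsf e$ is a rest.

Each $c_{i,j}$ also has a *sideways move* to a rest $f_{i,j}$, which has a service action to $c_{i,j+1}$, with $j$ taken modulo $m$. These moves form *ring* $i$. If $i\in A_j$, the sideways move is a second outcome of the ordinary action, and $c_{i,j}$ is called a *coin*. Otherwise the sideways move is a service action.

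**Clocks.** Take $A_1=A_2=\emptyset$, $w_1=\delta\alpha^{-2}$ and $w_2=-\alpha^{-2}$. The only action at state $\mathsf a$ stays there with probability $\gamma$ and otherwise moves to $u_{0,1}$. The only action at state $\mathsf b$ stays there with probability $\beta$ and otherwise moves to $u_{0,2}$.

**Evaluators.** The other tracks form $r+2$ groups of size $J=2^k+1$. Each group contains one track for every set $A\subseteq\{1,\dots,k\}$ and one extra track with the empty set.

An *evaluator* of $R(x)=\sum_AR_A\prod_{i\in A}x_i^{-1}$ is an ordinary action whose outcomes are the heads $u_{0,j}$ of its own group. The extra track is twice as likely as each other track. The track for $A$ has weight $JR_A/\alpha$, reduced by $\Lambda$ when $A=\emptyset$. The extra track has weight $\Lambda$.

**Hub and trap.** The initial state is $\mathsf o$. Its ordinary action moves to $\mathsf a$, and it has service actions to the decision states $d_0,\dots,d_{r+2}$. The rest $\mathsf e$ has a service action to the *hub* $\mathsf h$.

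The only action at $\mathsf h$ has reward $-1/\alpha$ and moves to $\mathsf o$ or to the *trap* $\mathsf t$, each with probability $1/2$. The ordinary action at $\mathsf t$ either stays there or *escapes* to a state $\mathsf p$. The action at $\mathsf p$ has reward $1/\alpha$ and moves to a rest $\mathsf e'$, which has a service action to $\mathsf o$.

**Main decisions.**

| State | Right action | Wrong action |
|---|---|---|
| $d_0$ | reward $1$, move to $\mathsf h$ | move to $\mathsf o$ through two new states |
| $d_1$ | evaluator of $\alpha\delta/(x_1x_3)$ | move to $\mathsf o$ |
| $d_2$ | evaluator of $-1/(x_2x_3)$ | move to $\mathsf b$ |
| $d_{q+2}$, $1\le q\le r$ | evaluator of $1+(F_q(x)-\frac12)/(x_1\cdots x_k)$ | move to $\mathsf p$ |

**Checkpoints.** The *checkpoints* are $\mathsf t$ and all the $u_{i,j}$. Each checkpoint $u$ has a private *detour* with three states: a decision state $d_u$, a state $p_u$ and a rest $e_u$.

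- Service actions lead from $u$ to $d_u$ and from $e_u$ back to $u$.
- The right action at $d_u$ moves to $e_u$.
- The wrong action has reward $-1$. It moves to $p_u$ with probability $1/4$ and to $e_u$ otherwise.
- The action at $p_u$ has reward $2/\alpha$ and moves to $e_u$.

**Remaining probabilities.** The following moves are *rare*: sideways moves, the self-loops at rests and at $\mathsf t$, the wrong actions at $d_0,\dots,d_{r+2}$, and the entries into detours. A rare action has logging probability $\eta$. A rare outcome of a random action has transition probability $\eta$. At each state, the other actions share the remaining logging probability equally.

The graph is strongly connected and has self-loops, so the pair process is irreducible and aperiodic. Finally, $\ell$ is uniform on all decision states, including those in detours.

### B.2 Parameters and values

Let $N_{\mathsf a},N_{\mathsf b},N_{\mathsf h}$ count the visits to $\mathsf a,\mathsf b,\mathsf h$ before time $n$.

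**Lemma B.2.** *One can choose rationals $\eta,\theta\in(0,1)$ so that, for all $n\ge1$ and all $t$,*
$$\mathbb P(N_{\mathsf h}\le m+1,\ N_{\mathsf a}\le t)\le(n+1)^C\beta^n(\gamma/\beta)^t,$$
$$\mathbb P(N_{\mathsf h}\le\theta n,\ N_{\mathsf a}\le\theta n)\le C(\beta\gamma)^{n/2}.$$

*Proof.* Let $P$ be the transition matrix of $(X_i)$, and let $P_{\mathsf h}$ retain only its row $\mathsf h$. Let $G$ be $P-P_{\mathsf h}$ with the entry $(\mathsf a,\mathsf a)$ lowered from $\gamma$ to $\beta$.

In the graph of $G$, the states $\mathsf a$ and $\mathsf b$ are singleton strongly connected components. Every cycle other than their self-loops contains a rare move. The other diagonal blocks therefore tend to nilpotent matrices as $\eta\to0$. Fix $\eta$ so that their spectral radii are below $\beta$. Then $G$ has spectral radius $\beta$, and $\|G^j\|\le C(j+1)^{|\chi|}\beta^j$.

The number of self-loops at $\mathsf a$ is at most $N_{\mathsf a}$. Hence, coefficient by coefficient in $\zeta$,
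$$\mathbb E\big[\zeta^{N_{\mathsf h}}(\beta/\gamma)^{N_{\mathsf a}}\big]\le\big((G+\zeta P_{\mathsf h})^n\mathbf 1\big)_{\mathsf o}.$$
For $j\le m+1$, the coefficient of $\zeta^j$ on the right is a sum of $\binom nj$ products, each at most $(n+1)^C\beta^n$. Markov's inequality gives the first bound.

For the second, fix $\beta'\in(\beta,\sqrt{\beta\gamma})$. Choose $\zeta\in(0,1)$ so that $G+\zeta P_{\mathsf h}$ has spectral radius below $\beta'$. Then choose $\theta$ with $\beta'(\gamma/(\beta\zeta))^\theta<\sqrt{\beta\gamma}$, and apply Markov's inequality again. All choices can be found by searching the rationals. □

Set $\delta=\theta/(4H^2)$.

The service penalty is chosen after $\Lambda$. If $g_{\max}$ bounds the absolute ordinary rewards, give each service action reward $-3Hg_{\max}$. Every state has an ordinary action, so $|V_K|\le Hg_{\max}$ for every substochastic $K$. Thus no service action is ever $K$-optimal. Values may be computed from ordinary actions alone, and rests have value zero in the true model and in every learned model.

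Consider any such model. Let $p_{i,j}$ be the forward probability of a coin, and let $p_{\mathsf a},p_{\mathsf b}$ be the exit probabilities of the clocks. Let $p_{\mathsf t}$ be the escape probability, and $p_{\mathsf h}$ the probability of $\mathsf h\to\mathsf t$. Put
$$\phi(p)=\frac p{1-\alpha+\alpha p},\qquad\text{so that}\qquad p\le\phi(p)\le\min(1,Hp),\qquad\phi(1/N)=\frac1{N/H+\alpha}.$$
When the rows involved are nonzero, the Bellman equations give
$$V(u_{0,j})=w_j\prod_{i\in A_j}p_{i,j},\qquad V(\mathsf o)=\delta\phi(p_{\mathsf a}),\qquad V(\mathsf t)=\phi(p_{\mathsf t}).\tag{B.1}$$
The right action at $d_0$ then has value
$$\alpha^2\big[p_{\mathsf h}V(\mathsf t)+(1-p_{\mathsf h})V(\mathsf o)\big].\tag{B.2}$$
The wrong actions at $d_0,d_1,d_2,d_{q+2}$ have the respective values
$$\alpha^3V(\mathsf o),\qquad\alpha V(\mathsf o),\qquad-\phi(p_{\mathsf b}),\qquad1.\tag{B.3}$$
A zero row can only replace one of the quantities in (B.1) or (B.3) by zero.

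In the true model, $V(\mathsf t)>V(\mathsf o)>0$ provided $\eta\le1/2$, which we may assume. So the right action is strictly better at $d_0$. At $d_u$ the right and wrong values are $0$ and $-1/2$. The true value of each evaluator tends to $+\infty$ with $\Lambda$, whereas (B.3) does not involve $\Lambda$. Fix $\Lambda$ so that the right action is better at every decision state $d$, by a gap $\Delta_d>0$.

Ordinary actions never enter decision states. Hence a policy using only ordinary actions has regret $\sum\ell_d\Delta_d$, summed over the states where it chooses wrongly. Set
$$\varepsilon=\sum_d\ell_d\Delta_d-\tfrac12\min_d\ell_d\Delta_d.$$
Such a policy is bad if and only if it chooses the wrong action at every decision state.

### B.3 What a failure implies

**Lemma B.3.** *Suppose $\mathcal F_n^+$ occurs.*

1. *If an escape from $\mathsf t$ occurs, then $N_{\mathsf h}\le\theta n$ and $N_{\mathsf a}\le\theta n$.*
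2. *Otherwise $\mathcal S\ne\emptyset$, $N_{\mathsf h}\le m+1$ and $N_{\mathsf a}\le T_n+H$.*

*Proof.* All values and transition probabilities in this proof are those of $\hat M_n$. At every decision state, the wrong action is worth at least as much as the right one.

An unsampled wrong action at $d_u$ has value $-1<0$. So every detour was entered, and every checkpoint was visited. In particular, $p_{\mathsf h}>0$ and $p_{\mathsf a}>0$.

We have $0\le V(\mathsf o)\le\delta\phi(p_{\mathsf a})<1$. An unsampled right action at $d_0$ would have value $1$ and beat the wrong one, so it was sampled. Comparing (B.2) with (B.3) gives
$$p_{\mathsf h}V(\mathsf t)\le(p_{\mathsf h}-1/H)\,V(\mathsf o).\tag{B.4}$$

**Case 1: there are $s\ge1$ escapes.** Then $V(\mathsf t)\ge p_{\mathsf t}\ge s/n>0$. By (B.4), $p_{\mathsf h}>1/H$ and $V(\mathsf t)\le V(\mathsf o)$. Hence
$$s/n\le\delta\min(1,Hp_{\mathsf a}).\tag{B.5}$$
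There are at most $s+1\le2s$ moves from $\mathsf h$ to $\mathsf t$. Therefore $N_{\mathsf h}\le2Hs\le2H\delta n\le\theta n$.

Between two exits from $\mathsf a$, the path passes through $\mathsf h$. So there are at most $N_{\mathsf h}+1\le4Hs$ such exits, and $p_{\mathsf a}\le4Hs/N_{\mathsf a}$. Now (B.5) gives $N_{\mathsf a}\le4H^2\delta n=\theta n$.

**Case 2: there is no escape.** The move $\mathsf h\to\mathsf t$ occurs exactly once, after which the path stays in $\mathsf t$ and its detour. Every $u_{i,j}$ was visited earlier. Apart from its detour, it has one incoming and one outgoing edge, so both were used. The same holds for $\mathsf a$ and $\mathsf b$, apart from their self-loops.

Thus (B.1) gives $V(\mathsf o)=\delta\phi(p_{\mathsf a})>0$, while $V(\mathsf t)=0$. By (B.4), $1/N_{\mathsf h}=p_{\mathsf h}\ge1/H$. Hence $N_{\mathsf h}\le m+1$.

Cut the path before it enters $\mathsf t$ into $N_{\mathsf h}$ rounds from $\mathsf o$ to $\mathsf h$. A round is of one of two kinds:

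- It ends with the right action at $d_0$ and meets no track.
- It passes through exactly one of $u_{i,1},\dots,u_{i,m}$ for each $i$, and does so once if detours are ignored.

There is at least one round of the first kind. There are at least $m$ of the second, since all heads were visited. Hence there are exactly $m$ of the second kind, and every $u_{i,j}$ is entered and left exactly once, detours aside.

It follows that each evaluator has a uniform learned row, and that $p_{\mathsf a}=1/N_{\mathsf a}$ and $p_{\mathsf b}=1/N_{\mathsf b}$. Let $y_{i,j}$ count the sideways moves from $c_{i,j}$. Conservation of flow at $f_{i,j-1}$ and $c_{i,j}$ gives
$$1+y_{i,j-1}=1+y_{i,j}.$$
So the positive integer $x_i=1+y_{i,j}$ does not depend on $j$, and every coin on ring $i$ has $p_{i,j}=1/x_i$. By (B.1), an evaluator of $R$ has learned value exactly $R(x)$, because the terms $\pm\Lambda$ cancel.

The comparison at $d_{q+2}$ now gives $F_q(x)\le\frac12$. By integrality $F_q(x)\le0$, so $x\in\mathcal S$. The comparisons at $d_1$ and $d_2$ give
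$$N_{\mathsf a}/H+\alpha\le x_1x_3,\qquad N_{\mathsf b}/H+\alpha\ge x_2x_3.\tag{B.6}$$
Thus $N_{\mathsf a}\le t_a(x)$, and $N_{\mathsf a}\le n-N_{\mathsf b}\le n-t_b(x)+H$. □

### B.4 Proof of Proposition B.1

Part 1 follows from Lemmas B.2 and B.3.

For part 3, the event $\mathcal G_n$ of Lemma A.1 implies both $\mathcal F_n^+$ and an escape. Its probability is therefore at most $C(\beta\gamma)^{n/2}$, and Lemma A.1 gives the claim.

For part 2, fix $x\in\mathcal S$ and follow this path from $\mathsf o$.

1. Use the wrong action once at each of $d_0,d_1,d_3,\dots,d_{r+2}$, returning to $\mathsf o$ each time.
2. Run down each track once, returning to $\mathsf o$ through $\mathsf h$. While on track 1, make $x_i-1$ full laps of ring $i$ for every $i$.
3. Use the right action at $d_0$, move from $\mathsf h$ to $\mathsf t$, and take the self-loop at $\mathsf t$ once.

At the first visit to each rest, take its self-loop once. At the first visit to each checkpoint, make its detour twice: once by the right action, and once by the wrong action through $p_u$.

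The path has at most $C|x|$ steps outside the clocks. Give clock $\mathsf a$ exactly $N_{\mathsf a}=\lfloor t_a(x)-H\rfloor\ge1$ steps, and give all remaining steps to $\mathsf b$. Then $N_{\mathsf b}\ge t_b(x)$, and both inequalities in (B.6) are strict.

Every pair is visited, since each $x_i\ge2$. The evaluators have their values $R(x)$, as in Case 2 above. The wrong action is strictly preferred everywhere:

- at $d_0$, because $p_{\mathsf h}=1/(m+1)>1/H$, $V(\mathsf t)=0$ and $V(\mathsf o)>0$;
- at $d_1$ and $d_2$, because (B.6) is strict;
- at $d_{q+2}$, because $F_q(x)<\frac12$;
- at $d_u$, because its learned value is $1$, against $0$.

So the path lies in $\mathcal F_n^-$. Its probability is at least $\gamma^{N_{\mathsf a}}\beta^{n-N_{\mathsf a}}e^{-C|x|}$, which proves part 2 after enlarging $C$.

Finally, the coefficients of $F$ enter only the rewards and $\varepsilon$. □

## C Proofs of Theorem 4.2 and Proposition 4.3

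Write $a=\log(1/\gamma)$ and $b=\log(1/\beta)$.

### C.1 Proof of Theorem 4.2

We use the Davis–Putnam–Robinson–Matiyasevich theorem in its universal form [Matiyasevich, 1993]. There is an integer polynomial $U(\iota,A,B,y)$, with $y$ a vector of unknowns, that has the following property. From a program enumerating a set $\mathcal D$ of pairs of nonnegative integers, one can compute an integer $\iota$ such that
$$(A,B)\in\mathcal D\iff U(\iota,A,B,y)=0\text{ for some nonnegative integer vector }y.$$
After shifting $y$, we may take all its coordinates to be at least $2$.

Choose rational $0<\beta<\gamma<1$ with $a<E_0$ and $(a+b)/2>E_1$. Let $E=\inf_jq_j\in[E_0,E_1]$, where $(q_j)$ is a computable sequence of rationals. Put
$$\vartheta=\frac{b-E}{b-a}\in\Big(\frac12,1\Big),\qquad\mathcal D=\Big\{(A,B):A,B\ge2,\ \frac A{A+B}<\vartheta\Big\}.$$
The last inequality holds exactly when $q_j<b-(b-a)A/(A+B)$ for some $j$. Strict inequalities between computable reals can be confirmed in finite time, so a program for $(q_j)$ yields one enumerating $\mathcal D$.

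Apply Proposition B.1 to
$$F=U(\iota,A,B,y)^2+(x_1-Ax_3)^2+(x_2-Bx_3)^2,$$
in the unknowns $(x_1,x_2,x_3,A,B,y)$. Only the coefficients depend on $\iota$, so the environment does not depend on $E$. Part 3 gives $E_{bal}\ge(a+b)/2>E_1$.

**Upper bound.** For $x\in\mathcal S$, let $\lambda=A/(A+B)<\vartheta$. Then $(1-\lambda)t_a(x)=\lambda t_b(x)$, and so
$$\min\{t_a(x),\,n-t_b(x)\}\le(1-\lambda)t_a(x)+\lambda\big(n-t_b(x)\big)=\lambda n.$$
Hence $T_n\le\vartheta n$. Since $(\beta\gamma)^{n/2}\le\beta^n(\gamma/\beta)^{\vartheta n}=e^{-nE}$, part 1 gives $\mathbb P(\mathcal F_n^+)\le(n+1)^Ce^{-nE}$.

**Lower bound.** Fix $(A,B)\in\mathcal D$ and a witness $y$, and again let $\lambda=A/(A+B)$. Every integer $x_3\ge2$ extends them to a point of $\mathcal S$. For large $n$, take the largest $x_3$ satisfying the length condition in part 2. Then $|x|=O(\sqrt n)$ and $t_a(x)=\lambda n-O(\sqrt n)$. Therefore
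$$\liminf_{n\to\infty}\frac1n\log\mathbb P(\mathcal F_n^-)\ge-b+\lambda(b-a).$$
As $\lambda\uparrow\vartheta$, the right side tends to $-E$. Since $\mathcal F_n^-\subseteq\mathcal F_n^+$, the limit exists and equals $-E$.

**Converse.** In any instance, $p_n=\mathbb P(\mathcal F_n^\pm)$ is a rational number that can be computed by listing all paths of length $n$. Suppose $E$ is a type exponent, and take an integer constant $C$ in Definition 3.2. Then
$$E=\inf_{n\ge1:\ p_n>0}\frac{C\log(n+1)-\log p_n}{n},$$
because every term is at least $E$ and a subsequence converges to $E$. Enumerating the rationals that exceed some term shows that $E$ is upper semicomputable. □

### C.2 Proof of Proposition 4.3

Take any rational $0<\beta<\gamma<1$ and apply Proposition B.1 to
$$F=(x_1-2x_3)^2+(x_2-x_3)^2+(x_4^2-3x_3^2-1)^2.$$
The positive solutions of this Pell equation are given by $x_4+x_3\sqrt3=(2+\sqrt3)^j$. So $x_3$ takes the values $v=4,15,56,\dots$, each more than three times the previous one. For such a solution, $t_a=2Hv^2$, $t_b=Hv^2$ and $|x|=O(v)$.

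If $v$ is large and $3.1Hv^2\le n\le3.5Hv^2$, part 2 applies with $t_a\ge4n/7$. It gives
$$-\tfrac1n\log\mathbb P(\mathcal F_n^-)\le b-\tfrac47(b-a)+o(1).$$

If $4Hv^2\le n\le9Hv^2$, solutions with $x_3\le v$ have $t_a\le n/2$, and larger solutions have $t_b\ge n$. Thus $T_n\le n/2$, and part 1 gives
$$-\tfrac1n\log\mathbb P(\mathcal F_n^+)\ge b-\tfrac12(b-a)-o(1).$$

Choose $E'<E''$ strictly between these two constants. The intervals in both families have lengths tending to infinity, so each family meets every infinite arithmetic progression infinitely often. □
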